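\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{\bf A Steinitz Theorem for Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A generic spectrahedron is a ball that is locally modeled on cones of positive
semidefinite matrices. We prove the converse: every such ball is diffeomorphic
to a spectrahedron, except that in dimension three the number of nodes must be
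even. We also classify generic spectrahedra of every dimension up to deformations
that may enlarge the matrices. In dimension four the classes are exactly the
isotopy classes of links in the $3$-sphere. Finally, the number of types of
dimension $m\geq 4$ and degree $n$ is $\exp(\Theta(m^2n^2\log n))$ for large $n\geq m^2$.
\end{abstract}

\section{Introduction}

Spectrahedra are the feasible regions of semidefinite programming, and one would
like to know which shapes they can have. A {\em pencil} of degree $n$ and
dimension $m$ is an expression
\[ A(x)\,=\,A_0+A_1x_1+\cdots+A_mx_m \]
with coefficients in the space $\Sym_n$ of real symmetric $n\times n$-matrices. Its
{\em spectrahedron} is $S(A)=\{x\in\R^m: A(x)\succeq 0\}$. We always require that
$A_0$ is positive definite and that $S(A)$ is compact. Every full-dimensional
projective spectrahedron has this form in a suitable affine chart.

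A smooth map $M$ with values in $\Sym_n$ is {\em regular} at $x$ if every quadratic
form on $\ker M(x)$ is the restriction of a directional derivative $\partial_\xi M(x)$.
We call $A$ and $S(A)$ {\em simple} if $A$ is regular at all points of $S(A)$.
Generic pencils are simple, by Sard's theorem. Near a point where $A$ has corank $c$,
a simple spectrahedron is diffeomorphic to a neighborhood of the origin in
\begin{equation}\label{eq:model}
 \Sym_c^+\times\R^{m-\binom{c+1}{2}},
\end{equation}
where $\Sym_c^+$ is the positive semidefinite cone. This cone plays the role that
the orthant plays for simple polytopes. The points with $c\geq 2$ form the
{\em singular locus} $\Sigma$. It has codimension two in the boundary. Projecting
from the origin, we regard it as a subset of the sphere $\Sp^{m-1}$.

For $m=2$, a simple spectrahedron is a smooth disc. For $m=3$, the set $\Sigma$ consists
of a finite number $\sigma$ of nodes. Degtyarev and Itenberg \cite{DI} determined
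where the ten nodes of a transversal quartic symmetroid can lie. In particular,
$\sigma\in\{0,2,\ldots,10\}$ for $n=4$. Ottem, Ranestad, Sturmfels and Vinzant \cite{ORSV}
gave a constructive proof, and they proposed to classify spectrahedra in all degrees and
dimensions. Brysiewicz, Kozhasov and Kummer \cite{BKK} settled $(m,n)=(3,5)$ and showed
that $\sigma$ is even for all $n$. For $m=4$ the singular locus is a link in $\Sp^3$,
for $m=5$ it is a surface in $\Sp^4$, and for $m\geq 6$ it can itself be singular.
In these dimensions the degrees of the rank loci and their duals are known \cite{NRS},
and many smooth convex bodies are known to be spectrahedra \cite{KN}. We are not aware
of an earlier description of the singular loci that occur.

In this paper we treat all dimensions at once. A {\em spectral domain} is a compact set
$K\subset\R^m$ that has a local model (\ref{eq:model}) at each of its points.
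Diffeomorphisms between subsets of $\R^m$ are always restrictions of diffeomorphisms
between open neighborhoods. We say that $K$ is {\em radial} if $0$ is an interior point
and, for each $x\in\partial K$, the vector $-x$ lies in the interior of the tangent cone
of $K$ at $x$. A {\em spectral ball} is a spectral domain that is diffeomorphic to a
radial one. All convex spectral domains are spectral balls. For $m\neq 4,5$, so are all
spectral domains that are homeomorphic to a ball (Proposition \ref{prop:collar}).

\begin{theorem}\label{thm:exist}
Every spectral ball of dimension $m\geq 4$ is diffeomorphic to a simple spectrahedron.
A spectral ball of dimension $3$ is diffeomorphic to a simple spectrahedron if and
only if its number of nodes is even.
\end{theorem}

Thus the parity condition seen for quartics is the only obstruction, in any dimension.
The realization is also essentially unique. Two simple pencils $A$ and $A'$ are
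{\em stably equivalent} if, for suitable identity blocks, $A\oplus I$ and $A'\oplus I$ are
joined by a path of simple pencils. Adding such a block does not change the spectrahedron.

\begin{theorem}\label{thm:unique}
Let $m\geq 3$ and $m\neq 5$. Two simple pencils of dimension $m$ are stably equivalent if
and only if there is an orientation preserving diffeomorphism between their spectrahedra.
\end{theorem}

Both results follow from Theorem \ref{thm:main}, which covers $m=5$ as well.
The classification is very explicit when there are no points of corank $\geq 3$.
This is automatic for $m\leq 5$.

\begin{corollary}\label{cor:links}
For $m\geq 4$, the map $A\mapsto\Sigma$ is a bijection from stable equivalence classes
of simple pencils of corank $\leq 2$ on $S(A)$ to isotopy classes of closed smooth
submanifolds of codimension two in $\Sp^{m-1}$. In particular, simple spectrahedra are
classified by links for $m=4$ and by knotted surfaces for $m=5$. For $m=3$ they are
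classified by the even number $\sigma$.
\end{corollary}

The submanifolds may be empty, disconnected or non-orientable. Our last result concerns
a fixed degree. Let $\mathcal T(m,n)$ be the number of diffeomorphism types of simple
spectrahedra of dimension $m$ and degree $n$. We have
$\mathcal T(3,n)\leq\frac12\binom{n+1}{3}+1$, since a generic symmetroid surface has
$\binom{n+1}{3}$ nodes. The growth is very different from dimension four on.

\begin{theorem}\label{thm:count}
There are absolute constants $c_0,C_0>0$ such that, for $m\geq 4$ and $n\geq C_0m$,
\[ c_0\, m^2n^2\log(n/m)\;\leq\;\log\mathcal T(m,n)\;\leq\;C_0\,m^2n^2\log n. \]
The lower bound already holds for homeomorphism types of the pairs $(S(A),\Sigma)$.
\end{theorem}

Theorems \ref{thm:exist} and \ref{thm:unique} are analogues of the existence and isotopy
parts of Steinitz's theorem on $3$-polytopes. For polytopes, both parts fail in dimension
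four \cite{RG}. Theorem \ref{thm:count} is an analogue of the counts of polytopes in
\cite{Al,GP,PPS}. We do not obtain a list of the types in each fixed degree, and we do not
record singularities of the symmetroid off the spectrahedron. Thus the twenty quartic
types in \cite{DI,ORSV} give six stable classes.

Several ingredients come from elsewhere. The models (\ref{eq:model}) are the orbit spaces
of the orthogonal group actions studied by J\"anich \cite{Ja} and Davis \cite{Da}, where
knots also appear as singular strata. We use two theorems of Schwarz \cite{S1,S2} on orbit
spaces. Passing from smooth to algebraic data by approximation is in the tradition of
Nash, Tognoli and Akbulut--King \cite{AK}. Our degree estimates rest on branching
programs, as in Valiant's determinantal representations~\cite{Va}.

Section 2 builds spectrahedra from maps of a sphere to symmetric matrices. Section 3 glues
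local models into one matrix inequality, and it explains the parity condition. Section 4
makes that inequality linear along rays and completes the classification. Section 5
contains explicit examples and the proof of Theorem \ref{thm:count}.
We assume $m\geq 3$ throughout.

\section{Spectrahedra Close to a Ball}

A {\em local presentation} of a set $K\subset\R^m$ is a smooth map $M:U\to\Sym_N$ on an
open set $U$ such that $K\cap U=\{M\succeq 0\}$ and $M$ is regular on $K\cap U$.
Suppose that $M$ has corank $c$ at $p\in K\cap U$. Taking a Schur complement, we can write
\begin{equation}\label{eq:schur}
 M\,=\,h^T(F\oplus I)\,h \qquad\text{near } p,
\end{equation}
where $h$ is smooth and invertible, and $F$ is a submersion to $\Sym_c$ with $F(p)=0$.
We call $F$ a {\em chart} at $p$. So, spectral domains are the compact sets that are covered
by local presentations. The tangent cone of $K$ at $p$ is $dF^{-1}(\Sym_c^+)$, and hence
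the corank $c$ depends only on $K$ and $p$. A vector $\xi$ at $p\in\partial K$ is
{\em outward} if $\partial_\xi M$ is negative definite on $\ker M(p)$.

We write $x=ru$ with $r>0$ and $u\in\Sp^{m-1}$. For a radial domain, $\partial_r$ is outward
at all boundary points. Each ray therefore meets $\partial K$ once, and $\partial K$ is
homeomorphic to $\Sp^{m-1}$.

A {\em family} $(K_t)$ of spectral domains is a compact set $\mathcal K\subset\R^m\times[0,1]$
that is locally given by inequalities $M(x,t)\succeq 0$, where $M$ is smooth and
$M(\cdot,t)$ is a local presentation of the fiber $K_t$.

\begin{lemma}\label{lem:isotopy}
For every family there is an isotopy $\phi_t$ of $\R^m$ with $\phi_0={\rm id}$ and
$\phi_t(K_0)=K_t$.
\end{lemma}

\begin{proof}
Near a point of $\mathcal K$, the Schur complement $F(x,t)$ is a submersion in $x$. Hence
some vector field $\partial_t+\eta$, with $\eta$ tangent to $\R^m$, annihilates $F$. This
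field is tangent to the manifolds of constant corank in $\mathcal K$. Patch these fields,
and the field $\partial_t$ off $\mathcal K$, by a partition of unity. The result is still
tangent to these manifolds. The set of times that an orbit spends in $\mathcal K$ is therefore
open and closed. So the flow preserves $\mathcal K$.
\end{proof}

Two radial domains are {\em radially isotopic} if they are joined by a finite chain of
families of radial domains. For instance, this holds if they differ by a {\em rescaling}
$r\mapsto\psi(r,u)$, where $\psi$ is smooth and positive and $\partial_r\psi>0$ near the
boundary. Indeed, we can interpolate linearly between $r$ and $\psi$.

A smooth map $Q:\Sp^{m-1}\to\Sym_N$ is {\em admissible} if the map $(u,s)\mapsto Q(u)-sI$ on
$\Sp^{m-1}\times\R$ is regular wherever it is positive semidefinite. This is an open condition
in the $C^1$-topology. An admissible map defines the radial domain
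\[ K_Q\,=\,\{\,ru \,:\, 0\leq r\leq \exp\lmin(Q(u))\,\}. \]
Suppose that $\lmin(Q(u))<0$ for all $u$. The substitution $s=-1/r$ shows that $Q$ is
admissible if and only if $I+rQ(u)$ is regular wherever it is positive semidefinite. The
domain $\{I+rQ(u)\succeq 0\}$ is then a rescaling of $K_Q$. Simple pencils with $A_0=I$
are the case where $Q$ is linear. We shall see that the restriction to linear maps
is no loss if the matrices may grow. The tool is first order perturbation theory for a
multiple eigenvalue.

\begin{lemma}\label{lem:perturb}
Let $B$ be a pencil whose spectrahedron has smooth boundary $\{\rho(u)u\}$, on which $B$ has
constant corank. Let $V(u)$ be a smooth matrix whose columns are a basis of
$\ker B(\rho(u)u)$, with $V^TB(0)V=I$. Let $C(x)$ be an affine-linear symmetric matrix such that
\[ Q(u)\,=\,V(u)^T\,C(\rho(u)u)\,V(u) \]
is admissible. Then $B+\varepsilon C$ is a simple pencil for all small $\varepsilon>0$, and
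$S(B+\varepsilon C)$ is radially isotopic to $K_Q$. The bound on $\varepsilon$ is uniform
on compact sets of such matrices $C$.
\end{lemma}

\begin{proof}
Let $s$ range over a compact interval whose interior contains all values $\lmin(Q(u))$.
At $x=(1+\varepsilon s)\rho(u)u$ we have
$B(x)=(1+\varepsilon s)B(\rho(u)u)-\varepsilon sB(0)$. Decompose $B(x)+\varepsilon C(x)$ into
blocks, using the span of $V(u)$ and its orthogonal complement. The block on the complement
is uniformly positive definite, and the off-diagonal block is $O(\varepsilon)$. The Schur
complement is therefore $\varepsilon$ times
\[ Q(u)-sI+\varepsilon R(u,s,\varepsilon), \]
where $R$ is smooth, also at $\varepsilon=0$. For small $\varepsilon$ this matrix is positive
definite at the left end of the interval, it is not positive semidefinite at the right end,
it decreases strictly in $s$, and it is regular wherever it is positive semidefinite.
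By convexity, the entire boundary of $S(B+\varepsilon C)$ lies in our shell, so the pencil
is simple. Setting $s=\log r$ gives a family of radial domains with parameter $\varepsilon$.
It begins with $K_Q$, and its other members are rescalings of $S(B+\varepsilon C)$.
\end{proof}

\begin{proposition}\label{prop:linearize}
\begin{itemize}
\item[(a)] If $Q$ is admissible, then $K_Q$ is radially isotopic to a simple spectrahedron.
\item[(b)] Let $I+Q_0(x)$ and $I+Q_1(x)$ be simple pencils whose linear parts $Q_0,Q_1$ are
joined by a $C^1$-continuous path of admissible maps. Then the two pencils are stably equivalent.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By the Weierstrass theorem we may assume that $Q$ is an $N\times N$-matrix of polynomials
of degree $\leq d$, where $d\geq 2$. Introduce a vector $z_w\in\R^N$ for each word $w$ of length
$|w|\leq d$ in the letters $1,\ldots,m$, and write $x^w$ for the corresponding monomial.
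Let $B(x)$ be the matrix of the quadratic form
\begin{equation}\label{eq:tree}
 \sum_{|w|<d}\Bigl((1-|x|^2)\,|z_w|^2+\sum_{i=1}^m|z_{wi}-x_iz_w|^2\Bigr).
\end{equation}
The terms of degree two in $x$ cancel, so $B$ is a pencil. It is positive definite for $|x|<1$.
At $u\in\Sp^{m-1}$ its kernel is given by $z_w=u^wz_\emptyset$. Hence $S(B)$ is the unit ball.
On that kernel, the form $B(0)$ equals $2d\,|z_\emptyset|^2$. So we take
$V(u)=(2d)^{-1/2}(u^wI)_w$.

Choose one word for each monomial, and write $Q=Q^{\leq 1}+\sum_{|w|\geq 2}Q_wx^w$ with
$Q^{\leq 1}$ affine-linear. Let $C_Q(x)$ be the matrix of the quadratic form
\[ 2d\,\Bigl(z_\emptyset^T\,Q^{\leq1}(x)\,z_\emptyset+\sum_{|w|\geq 2}z_\emptyset^T\,Q_w\,z_w\Bigr). \]
Then $V^TC_QV=Q$, and Lemma \ref{lem:perturb} applies.

(b) We may replace the path by a piecewise linear path of admissible polynomial maps with the
same ends. Let $d$ bound their degrees. Since $C_Q$ depends linearly on $Q$,
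Lemma \ref{lem:perturb} joins $B+\varepsilon C_{Q_0}$ to $B+\varepsilon C_{Q_1}$ through simple
pencils. It remains to show that a simple pencil $A=I+Q(x)$, with $Q$ linear, is stably
equivalent to $B+\varepsilon C_Q$.

Consider $B(tx)+\varepsilon C_Q(x)$ for $0\leq t\leq 1$. If $tr\leq 1$, then the block indexed by
the non-empty words is positive definite, by (\ref{eq:tree}). Eliminating these words, longest
first, leaves the Schur complement
\[ \varphi(tr)\,I+2d\varepsilon r\,Q(u),\qquad\text{where}\quad
   \varphi(r)=1-r^2/\bigl(2-r^2/(2-\cdots-r^2/1)\bigr). \]
The function $\varphi$ decreases from $1$ to $0$ on $[0,1]$. Hence $s=-\varphi(tr)/(2d\varepsilon r)$
is an increasing diffeomorphism from $\{r>0: tr<1\}$ onto $(-\infty,0)$. Our Schur complement is
a positive multiple of $Q(u)-sI$, and $\lmin(Q(u))<0$. So all these pencils are simple. At $t=0$ we
get the direct sum of $A(2d\varepsilon x)$ and a constant positive definite matrix. This deforms
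to $A\oplus I$.
\end{proof}

\section{Kernels and Parity}

We next ask whether the local presentations of a radial domain can be merged into a single
one. The first step is to show that a spectral domain determines its charts up to congruence.

Two theorems of Schwarz on a compact Lie group $G$ are needed. First, every smooth invariant
function on a representation of $G$ is a smooth function of the generating polynomial
invariants \cite{S1}. Second, every smooth vector field on the orbit space that is tangent to
the orbit type strata lifts to a smooth invariant vector field \cite[Theorem 0.2]{S2}. Here a
smooth vector field on the orbit space is a derivation of the ring of smooth invariant functions.

\begin{lemma}\label{lem:rigid}
Let $F$ and $F'$ be two charts of a spectral domain $K$ at $p$. Then $F'=g^TFg$ on a neighborhood
of $p$ in $K$, for some smooth invertible matrix $g$.
\end{lemma}

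\begin{proof}
We begin with an infinitesimal version. Let $Y(X,y)$ be a smooth vector field in
$X\in\Sym_c$, with parameters $y$, that is tangent to the rank strata of $\Sym_c^+$.
We claim that
\begin{equation}\label{eq:divide}
 Y\,=\,a^TX+Xa \qquad\text{for } X\succeq 0,
\end{equation}
where $a(X,y)$ is a smooth matrix. The map $U\mapsto X=U^TU$ is the orbit map for $O(c)$ acting
on $c\times c$-matrices, and the orbit types are the ranks. So $Y$ lifts to a smooth equivariant
field $W(U,y)$, which means $Y=W^TU+U^TW$. The function ${\rm tr}(Z^TW(U,y))$ is an invariant of
the pair of matrices $(U,Z)$. It is therefore a smooth function of $U^TU$, $U^TZ$, $Z^TZ$ and $y$.
Differentiating at $Z=0$ gives $W=U\,a(U^TU,y)$. This proves (\ref{eq:divide}). With a cutoff
function, the claim also holds locally.

Now choose coordinates $(X,y)$ centered at $p$ with $F=X$. The corank is intrinsic, so
$F'(0,y)=0$. Hence $\Phi_t(X,y)=t^{-2}F'(t^2X,y)$ is smooth for $|t|<2$ and $(X,y)$ near $0$.
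The linear map $\Phi_0(\cdot,y)$ is an automorphism of the cone $\Sym_c^+$, as one sees by computing
the tangent cone of $K$ in both charts. Such automorphisms are congruences \cite{Sch}, by a
matrix that is unique up to sign. Thus $\Phi_0=g_0(y)^TXg_0(y)$ with $g_0$ smooth.

The maps $(X,y)\mapsto(\Phi_t,y)$ are local diffeomorphisms that preserve $K$, and hence the corank.
So $\partial_t\Phi_t=Y(\Phi_t,y,t)$ for a field $Y$ as above. Take $a$ from (\ref{eq:divide}) and solve
$\partial_th_t=h_t\,a(\Phi_t,y,t)$ with $h_0=I$. For $X\succeq 0$, the matrices $\Phi_t$ and
$h_t^T\Phi_0h_t$ solve the same linear differential equation, and they agree at $t=0$.
At $t=1$ we obtain $F'=(g_0h_1)^TX(g_0h_1)$.
\end{proof}

For the rest of this section, $K$ is radial. Write $Z=\partial K$, and let $Z_1\subset Z$ be the dense
open set of points of corank one. A {\em presentation} of $K$ is a local presentation on a
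neighborhood of all of $Z$. A {\em homotopy} of presentations is a smooth matrix $M(x,t)$ that
defines a family of radial domains near the union of their boundaries. Homotopies can be
concatenated, after making them stationary near their ends.

Let $M$ be a local presentation on $U$. At each point of $Z_1\cap U$ there are two
{\em normalized kernel vectors} $\pm v$. These are the solutions of
\[ Mv=0\qquad\text{and}\qquad v^T(\partial_rM)\,v=-1. \]
They form a double cover $E_M$ of $Z_1\cap U$. For $h^TMh$ the normalized kernel vectors are $\pm h^{-1}v$.

\begin{lemma}\label{lem:glue}
Let $M_\alpha$ be local presentations of $K$ of the same size, on open sets that cover $Z$. Suppose
their normalized kernel vectors agree on overlaps. If $\chi_\alpha$ is a subordinate partition of
unity, then $M=\sum\chi_\alpha M_\alpha$ is a presentation of $K$ near $Z$. In particular, two
presentations of $K$ with the same normalized kernel vectors are homotopic.
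\end{lemma}

\begin{proof}
At a point of $Z_1$, the covector $v^T(dM_\alpha)v$ vanishes on the tangent space of $Z_1$ and has value
$-1$ on $\partial_r$. So it does not depend on $\alpha$. Let $p\in Z$ be arbitrary. A chart shows that
the vectors $v\in\ker M_\alpha(p)$ with $v^T(\partial_rM_\alpha)v=-1$ are precisely the limits of
normalized kernel vectors at points of $Z_1$ that tend to $p$. Hence neither $\ker M_\alpha(p)$ nor the
restriction of $dM_\alpha$ to that kernel depends on $\alpha$. The matrix $M$ is positive
semidefinite on $K$, with this same kernel and this same derivative on it. So $M$ is regular on $K$.
Finally, let $p=\rho u$ and take $v$ as above. Then $v^TM(ru)v=-(r-\rho)+O((r-\rho)^2)$, uniformly
in $p$. Thus $M$ is not positive semidefinite just outside $K$. For the last assertion, apply this
to $(1-t)M_0+tM_1$.
\end{proof}

\begin{proposition}\label{prop:present}
\begin{itemize}
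\item[(a)] For $m\geq 4$ every radial domain has a presentation. For $m=3$ it has one if and only if
its number of nodes is even.
\item[(b)] If $M$ and $M'$ present the same radial domain, then $M\oplus I$ and $M'\oplus I$ are
homotopic, for suitable identity blocks.
\end{itemize}
\end{proposition}

\begin{proof}
The matrices in $\Sym_c^+$ of corank one and trace less than $\varepsilon$ form a connected set.
So each $p\in Z$ has arbitrarily small neighborhoods that meet $Z_1$ in a connected set.
This implies:
\begin{itemize}
\item[$(*)$] If $M,M'$ are local presentations near $p\in Z$, then $E_M$ and $E_{M'}$ are isomorphic
near $p$. Every such isomorphism has the form $v\mapsto T(x)v$ near $p$, with $T$ a smooth matrix.
\end{itemize}
Indeed, (\ref{eq:schur}) and Lemma \ref{lem:rigid} furnish one isomorphism of this form. Here we use
that $K$ is the closure of its interior, so that an identity on $K$ may be differentiated. By
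connectedness, the only other isomorphism is its negative.

Let $j:Z_1\to Z$ be the inclusion. Connectedness also gives $j_*(\Z/2)=\Z/2$. The Leray spectral
sequence yields the exact sequence
\begin{equation}\label{eq:leray}
 0\to H^1(Z,\Z/2)\to H^1(Z_1,\Z/2)\to H^0(Z,R^1j_*\Z/2)\to H^2(Z,\Z/2).
\end{equation}
By $(*)$, the local double covers $E_M$ define an element of the third group.

(a) Call a double cover $E$ of $Z_1$ {\em compatible} if its class maps to that element. This means
that $E$ is isomorphic to $E_M$ near every point of $Z$. A presentation provides a compatible
cover. For $m\geq 4$ one always exists, because $H^2(\Sp^{m-1},\Z/2)=0$. For $m=3$, the space $Z_1$ is
a $2$-sphere punctured at the nodes. Along a loop around the vertex in $\partial\Sym_2^+$, the kernel
line makes half a turn. So $E$ is compatible when it has non-trivial monodromy around each puncture.
Such a cover exists if and only if the number of nodes is even.

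We now build a presentation from a compatible $E$. Cover $Z$ by finitely many open sets $U_\alpha$
with local presentations $M_\alpha$ and isomorphisms $e\mapsto v_\alpha(e)$ from $E$ to $E_{M_\alpha}$ over
$Z_1\cap U_\alpha$. Choose smooth functions $\chi_\alpha$ with compact support in $U_\alpha$ and with no
common zero on $Z$. Stack the local kernel vectors into one long vector
\[ v(e)\,=\,\bigl(\chi_\alpha\, v_\alpha(e)\bigr)_\alpha\,\in\,\R^N . \]
Given $p\in Z$, pick $\beta$ with $\chi_\beta(p)\neq 0$. By $(*)$ we have $v=Tv_\beta$ near $p$, where $T$ is
smooth and contains the block $\chi_\beta I$. So $T$ has independent columns, and we extend it to an
invertible matrix $G=(T\,|\,T')$ near $p$. The local presentation $G^{-T}(M_\beta\oplus I)G^{-1}$ has the
normalized kernel vectors $v(e)$. Lemma \ref{lem:glue} glues these to a presentation.

(b) Since $H^1(Z,\Z/2)=0$, the sequence (\ref{eq:leray}) gives an isomorphism $v\mapsto v'$ from $E_M$ to
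$E_{M'}$. By $(*)$ and a partition of unity, $v'=Tv$ for one smooth matrix $T$ near $Z$. Set
$G_t=\left[\begin{smallmatrix}I&0\\ tT&I\end{smallmatrix}\right]$. Then $G_t^{-T}(M\oplus I)G_t^{-1}$ is a homotopy
from $M\oplus I$ to a presentation with normalized kernel vectors $(v,v')$. By symmetry, $I\oplus M'$ is
also homotopic to a presentation with these vectors. Lemma \ref{lem:glue} joins the two.
Finally, a path of constant rotations takes $I\oplus M'$ to $M'\oplus I$.
\end{proof}

\section{The view from an interior point}

To connect Sections 2 and 3, we must make a presentation affine-linear on each ray through the
origin. This is a Weierstrass preparation for symmetric matrices (cf.~\cite{De}). We give a
direct proof that keeps track of kernel vectors.

\begin{proposition}\label{prop:rays}
\begin{itemize}
\item[(a)] A radial domain that has a presentation is radially isotopic to $K_Q$ for some admissible $Q$.
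\item[(b)] If simple pencils $I+Q_0(x)$ and $I+Q_1(x)$, with $Q_0,Q_1$ linear, are homotopic as
presentations, then $Q_0$ and $Q_1$ are joined by a smooth path of admissible maps.
\end{itemize}
\end{proposition}

\begin{proof}
A $C^1$-small perturbation of a presentation presents a radially isotopic domain. In (a) we may thus
assume that the presentation $M$ is polynomial in $x$. In (b) we approximate at finitely many values
of $t$, using the given pencils at $t=0,1$, and we combine the results by a fine partition of unity
in $t$. The homotopy $M(x,t)$ is then polynomial in $x$ and stationary near its ends. We suppress $t$
in what follows. All constructions are smooth in $(u,t)$.

Fix a boundary point $r_0u_0$ of corank $c$, with chart $F$. Since $\partial_rF\prec 0$ there, the polynomial
$\det M(ru_0)$ vanishes to order exactly $c$ at $r_0$. For $u$ near $u_0$, the polynomial $\det M(ru)$ thus has
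$c$ roots in a small complex disc around $r_0$. As $r$ crosses the real diameter of the disc, $F(ru)$
decreases strictly from positive definite to negative definite. So all $c$ roots
$r_1\leq\cdots\leq r_c$ are real, and their multiplicities are the coranks. On the disc we have
\[ M(ru)^{-1}\,=\,\sum_{k=1}^c\frac{v_kv_k^T}{r_k-r}\,+\,\text{holomorphic}, \]
where the $v_k$ belonging to one root form a real basis of the kernel at that root, orthonormal for
$-\partial_rM$. The $r_k$ and $v_k$ need not be smooth in $u$, but the following matrices are:
\[ \mu_i(u)\,=\,-\frac{1}{2\pi\sqrt{-1}}\oint r^i\,M(ru)^{-1}\,dr\,=\,\sum_{k=1}^c r_k^i\,v_kv_k^T
   \qquad(i=0,1). \]
The rank of $\mu_0$ is at most $c$, and it equals $c$ at $u_0$. So it equals $c$ nearby. Hence the $v_k$ are
linearly independent, and the Moore--Penrose inverse $\mu_0^+$ is smooth. We set
\[ \widetilde M(ru)\,=\,\mu_0^+(\mu_1-r\mu_0)\,\mu_0^+\,+\,(I-\mu_0\mu_0^+). \]
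Note that $v_k^T\mu_0^+v_l=\delta_{kl}$. In the basis given by $v_1,\ldots,v_c$ and an orthonormal basis of
their orthogonal complement, the quadratic form $\widetilde M$ is ${\rm diag}(r_1-r,\ldots,r_c-r)\oplus I$.
So $\widetilde M$ is affine-linear in $r$ and positive definite at $r=0$. It defines the same set
$\{r\leq r_1\}$ as $M$, with the same kernels and the same normalized kernel vectors. The limit argument in
Lemma \ref{lem:glue} shows that $d\widetilde M$ and $dM$ agree on these kernels. Hence $\widetilde M$ is a
local presentation.

Now glue the matrices $\widetilde M$ by Lemma \ref{lem:glue}, with a partition of unity that depends only on
$(u,t)$. In case (b), use only the given pencils for $t$ near $0$ and $1$. We get a presentation
$P(u)+rP'(u)$ with $P\succ 0$. It is congruent to $I+rQ(u)$, where $Q=P^{-1/2}P'P^{-1/2}$. This $Q$ is
admissible, and our domain is a rescaling of $K_Q$.
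\end{proof}

We can now state the classification in a form that is valid in all dimensions $m\geq 3$.

\begin{theorem}\label{thm:main}
The map $A\mapsto S(A)$ induces a bijection from stable equivalence classes of simple pencils of dimension
$m$ to radial isotopy classes of radial domains in $\R^m$. For $m=3$, the target is restricted
to domains with an even number of nodes.
\end{theorem}

\begin{proof}
Simple pencils form an open set, so paths of them can be taken smooth. Such a path gives a family of
radial domains. Together with Proposition \ref{prop:present}(a), this shows that the map is well defined.
It is surjective by Propositions \ref{prop:present}(a), \ref{prop:rays}(a) and \ref{prop:linearize}(a).

Suppose that $S(A)$ and $S(A')$ are radially isotopic. After a path of congruences, we have $A_0=A_0'=I$.
If $\phi_t$ is the isotopy from Lemma \ref{lem:isotopy}, then $A\circ\phi_t^{-1}$ is a homotopy from $A$ to a
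presentation of $S(A')$. By Proposition \ref{prop:present}(b), the pencils $A\oplus I$ and $A'\oplus I$ are
homotopic as presentations. They are stably equivalent by Propositions \ref{prop:rays}(b) and
\ref{prop:linearize}(b).
\end{proof}

The choice of rays can be removed from this statement by two classical facts. First, for $m\neq 4,5$,
a smooth manifold homeomorphic to the closed $m$-ball is diffeomorphic to it \cite[\S 9]{Mi2}. Second,
for $m\neq 5$, an orientation preserving diffeomorphism of the $m$-ball restricts to a diffeomorphism of
$\Sp^{m-1}$ that is isotopic to the identity. The latter is due to Smale \cite{Sm} for $m=3$ and to Cerf
\cite{Ce1} for $m=4$. For $m\geq 6$ it follows from the pseudo-isotopy theorem~\cite{Ce2}.

\begin{proposition}\label{prop:collar}
\begin{itemize}
\item[(a)] For $m\neq 4,5$, a spectral domain that is homeomorphic to a ball is a spectral ball.
\item[(b)] For $m\neq 5$, two radial domains $K,K'$ that admit an orientation preserving diffeomorphism
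$\phi:K\to K'$ are radially isotopic.
\end{itemize}
\end{proposition}

\begin{proof}
Cover the domain $K$ by local presentations $M_\alpha$ with a partition of unity $\chi_\alpha$. Consider the
function $\beta=\sum\chi_\alpha\log\det M_\alpha$ on its interior. By Lemma \ref{lem:rigid}, in a chart $F$ at a
boundary point, $\beta$ is $\log\det F$ plus a function that is smooth up to the boundary. Let $\xi$ be a
vector field that is outward along $\partial K$. Such fields exist, by a partition of unity. Both $\beta$ and
$\partial_\xi\beta={\rm tr}(F^{-1}\partial_\xi F)+O(1)$ tend to $-\infty$ at $\partial K$. For large $R$, the set
$D=\{\beta\geq -R\}$ is therefore a smooth compact manifold, and
\[ K\setminus{\rm int}\,D\;\cong\;\{(y,s): y\in\partial D,\ 0\leq s\leq\tau(y)\} \]
via the flow of $\xi$. Here $\tau(y)>0$ is the time at which the orbit of $y$ reaches $\partial K$. It is a
continuous function of $y$. In particular, $D$ is homeomorphic to $K$.

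(a) Choose a diffeomorphism $\psi$ from $D$ to the unit ball. By uniqueness of collars, we may assume that it
takes $\xi$ to $r\partial_r$ near $\partial D$. Extend it by $(y,s)\mapsto e^s\psi(y)$. The image of $K$ is radial.

(b) Let $\xi_0=r\partial_r$ and $\xi_1=\phi^*(r\partial_r)$. The fields $\xi_t=(1-t)\xi_0+t\xi_1$ are outward, and one
large $D$ works for all of them. Let $\tau_t$ be their exit times. Both $D$ and $\phi(D)$ are smooth radial
domains. So the maps $\pi_0(y)=y/|y|$ and $\pi_1(y)=\phi(y)/|\phi(y)|$ are diffeomorphisms
$\partial D\to\Sp^{m-1}$, and they extend to orientation preserving diffeomorphisms from $D$ to the ball.
Hence they are joined by an isotopy $\pi_t$. The sets
\[ K_t\,=\,\{\,r\,\pi_t(y)\,:\,y\in\partial D,\ 0\leq r\leq e^{\tau_t(y)}\,\} \]
form a family of radial domains. Their charts are those of $K$, composed with the flow of $\xi_t$.
The domains $K_0$ and $K_1$ are rescalings of $K$ and $K'$.
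\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:exist} and \ref{thm:unique}]
By Lemma \ref{lem:isotopy}, radially isotopic domains are related by an orientation preserving
diffeomorphism. For $m\neq 5$ the converse is Proposition \ref{prop:collar}(b). Both theorems now follow
from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:links}]
In a family of radial domains of corank $\leq 2$, the singular loci are closed manifolds that are nowhere
tangent to the rays. Their projections to $\Sp^{m-1}$ thus move by an isotopy. Conversely, let
$\Sigma\subset\Sp^{m-1}$ be a closed submanifold of codimension two. Consider pairs $(\tau,q)$ of smooth
functions on the sphere, where $q\geq 0$ vanishes exactly on $\Sigma$ and has non-degenerate Hessian in the
normal directions. By the Morse--Bott lemma, $q=y_1^2+y_2^2$ in local coordinates along $\Sigma$. So
$\{\log r\leq\tau-\sqrt q\}$ is a radial domain with singular locus $\Sigma$, where it has the charts
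\[ \begin{bmatrix}\tau-\log r+y_1& y_2\\ y_2&\tau-\log r-y_1\end{bmatrix}. \]
The pairs $(\tau,q)$ form a non-empty convex set, and the Morse--Bott lemma holds with parameters. Hence
all these domains are radially isotopic. By isotopy extension, their class depends only on the
isotopy class of $\Sigma$.

By Theorem \ref{thm:main} and Proposition \ref{prop:rays}(a), it remains to see that each $K_Q$ of corank
$\leq 2$ has this form. Let $\lambda_1\leq\lambda_2$ be the lowest eigenvalues of $Q$. Near the singular locus
they are separated from the others, so $\tau=(\lambda_1+\lambda_2)/2$ and $q=(\lambda_2-\lambda_1)^2/4$ are smooth
there. Admissibility says that the normal Hessian of $q$ is non-degenerate. Extend $q$ as a positive
function on the rest of the sphere, and set $\tau=\lambda_1+\sqrt q$.
\end{proof}

\section{Knots and a census}

The pencil (\ref{eq:tree}) has all monomials in its kernel, and this is wasteful. We now use only the
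polynomials we need. A complex polynomial $f$ on $\R^m$ has {\em length} at most $s$, where $s\geq 2$, if
there is a sequence
\[ f_1=1,\qquad f_j=\sum_{i<j}\ell_{ji}\,f_i\quad(2\leq j\leq s),\qquad f_s=f, \]
in which the $\ell_{ji}$ are complex affine-linear functions. Such a sequence is known as an algebraic
branching program. The lengths of $f+g$ and $fg$ are at most the sum of the lengths of $f$ and $g$.
A polynomial of degree $k$ in one linear form has length $O(k)$.

\begin{proposition}\label{prop:length}
Suppose $f$ has length at most $s$, and $0$ is a regular value of $f:\Sp^{m-1}\to\C$. Then there is a simple
pencil of degree $2(m+s)$, of corank $\leq 2$ on its spectrahedron, whose singular locus is isotopic to
$f^{-1}(0)\cap\Sp^{m-1}$.
\end{proposition}

\begin{proof}
For $(z,z')\in\C^s\times\C^m$, consider the Hermitian pencil
\[ |z|^2+|z'|^2\,-\,2\sum_{i=1}^m x_i\,{\rm Re}(\overline{z_i'}\,z_1)
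   \,-\,2\sum_{i<j}\eta^{\,j-i}\,{\rm Re}\bigl(\overline{z_j}\,\ell_{ji}(x)\,z_i\bigr). \]
For $\eta=0$ it defines the unit ball, with corank one on the boundary. For small real $\eta$ the boundary is
still a smooth graph $r=\rho(u)$ of corank one. Both $\rho$ and the kernel vector with $z_1=1$ are smooth in
$(u,\eta)$. Substitute $z_j=\eta^{j-1}y_j$ in the kernel equations. This gives $y_1=1$ and
\[ y_j\,=\,\sum_{i<j}\ell_{ji}\,y_i+\sum_{i>j}\eta^{2(i-j)}\,\overline{\ell_{ij}}\,y_i\qquad(j\geq 2). \]
At $\eta=0$ this system is unitriangular, with solution $y_j=f_j$. Hence $y_s\to f$ in $C^1(\Sp^{m-1})$. Fix
$\eta>0$ so small that the zero set of $y_s$ is regular and isotopic to that of $f$.

View our form as a real pencil $B$ of degree $2(m+s)$. It has corank two on the boundary. Let the columns
of $V$ be the kernel vector and its product with $\sqrt{-1}$, scaled so that $V^TB(0)V=I$. Let $C$ be the
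constant quadratic form ${\rm Re}(z_1z_s)$. Then
\[ Q\,=\,V^TCV\,=\,\kappa\begin{bmatrix}{\rm Re}\,y_s&-{\rm Im}\,y_s\\-{\rm Im}\,y_s&-{\rm Re}\,y_s\end{bmatrix} \]
for a smooth function $\kappa>0$. This map is admissible, and its eigenvalues agree exactly where
$y_s=0$. We conclude by Lemma \ref{lem:perturb}.
\end{proof}

\begin{example}
The polynomial $\zeta_1^p+\zeta_2^q$ on $\C^2=\R^4$ has length at most $p+q$. So the $(p,q)$ torus link is the
singular locus of a four-dimensional spectrahedron of degree $2(p+q+4)$. For the trefoil this is $18$.
The polynomial $\zeta_1^5+\zeta_2^3+\zeta_3^2+\zeta_4^2+\zeta_5^2$ on $\C^5$ has length at most $11$. By \cite{Br}, there
is an open set of pencils of dimension $10$ and degree $42$ whose singular locus is an exotic $7$-sphere.
\hfill$\diamondsuit$
\end{example}

For the census, we construct about $mn^2$ separate links on one spectrahedron, and we prescribe their
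linking numbers independently by interpolation.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:count}]
Let $p=\lceil(m-3)/2\rceil$ and $q=\lfloor(m-3)/2\rfloor$. Name the coordinates on $\R^{m-1}$ as
$a,b,t_1,\ldots,t_p,e_1,\ldots,e_q$. Fix an integer $k\geq 2^{13}$, and set $h=pk$ and $L=k^p$. An
{\em address} is a triple $\omega=(a,b,e)$ with $a,b\in\{1,\ldots,h\}$ and with $e\in\R^q$ either zero or a
standard basis vector. There are $J=h^2(q+1)$ addresses.

For each address $\omega$ choose integers $L/2<l_1(\omega)<l_2(\omega)<l_3(\omega)<l_4(\omega)\leq L$. We shall construct
a spectrahedron that remembers the multiset of these $J$ quadruples. By interpolation, there are real
polynomials
\[ \theta_\nu=\sum_{0\leq i,j<h}\ell^\nu_{ij}(e)\,a^ib^j\qquad\text{with}\qquad
   \theta_\nu(\omega)=\cos\bigl(\pi\, l_\nu(\omega)/L\bigr)\qquad(\nu=1,2,3,4), \]
where the $\ell^\nu_{ij}$ are affine-linear. Each $\theta_\nu$ has length $O(h)$: first list the powers of $a$, and
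then apply Horner's rule in $b$.

Let $T_k$ be the Chebyshev polynomial, $\alpha(a)=(a-1)\cdots(a-h)$ and $\bar e=\sum e_i$. For small $\delta>0$ set
\[ R\,=\,\bigl(\alpha(a)^2+\delta^2t_1^2-\delta^2\bigr)^2+\sum_{j<p}\bigl(t_{j+1}-T_k(t_j)\bigr)^2
   +\sum_{i}(e_i^2-e_i)^2+(\bar e^2-\bar e)^2. \]
The set $\{R=\alpha(b)=0\}$ consists of one circle $\Gamma_\omega$ for each address. On it, $(a,b,e)=\omega+O(\delta)$, and
it is parametrized by $t_1=\cos\varphi$ and $\alpha(a)=\delta\sin\varphi$. In each hyperplane $b={\rm const}$, the
function $R$ is proper, with non-degenerate normal Hessian along its zeros. For small $\eta>0$ the polynomial
\[ w\,=\,R-\eta+\sqrt{-1}\,\alpha(b) \]
therefore has a compact regular zero set $Y$. It is the union of the boundaries
$Y_\omega\cong\Sp^1\times\Sp^{m-4}$ of thin tubes around the circles $\Gamma_\omega$, taken inside these hyperplanes.
Next, define
\[ g_\nu\,=\,T_k(t_p)+\sqrt{-1}\,\alpha(a)\,(t_1-\theta_\nu)\prod_{j=1}^pT_k'(t_j). \]
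The $p$-th iterate of $T_k$ is $T_L$. By the chain rule, the restriction of $g_\nu$ to $\Gamma_\omega$ equals
\[ \cos(L\varphi)+\sqrt{-1}\,\delta L\,(\cos\varphi-\theta_\nu)\sin(L\varphi). \]
For small $\delta$, the factor $\cos\varphi-\theta_\nu$ is positive at $2l_\nu(\omega)$ of the $2L$ zeros of $\cos(L\varphi)$, and
negative at the others. At the former our curve crosses the imaginary axis counterclockwise, and at the
latter clockwise. So $g_\nu$ has no zero on $\Gamma_\omega$, and its winding number is $2l_\nu(\omega)-L>0$.
We take $\eta$ so small that no $g_\nu$ vanishes on the closed tubes.

Fix a large closed ball around $Y$, centered at $0$. Choose $1\gg\varepsilon_4\gg\varepsilon_3\gg\varepsilon_2\gg\varepsilon_1>0$, put
$\varepsilon_0g_0=0$, and consider
\[ f\,=\,\prod_{\nu=0}^4\,(w-\varepsilon_\nu g_\nu). \]
Its zero set in the ball is regular, and consists of five disjoint small perturbations $Y^0,\ldots,Y^4$ of $Y$.
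Scale the ball to the unit ball, and regard $f$ as a polynomial on $\R^m$ that does not involve the last
coordinate. Its zero set $\Sigma$ on $\Sp^{m-1}$ has one copy of $Y^0\cup\cdots\cup Y^4$ in each open hemisphere.
The length of $f$ is $O(h+pk+q)=O(pk)$. By Proposition \ref{prop:length}, $\Sigma$ is isotopic to the singular
locus of a simple spectrahedron of degree at most $C_1pk$, for an absolute constant $C_1$.

We now read off the quadruples. Let $\Sigma'\neq\Sigma''$ be components of $\Sigma$. They are orientable, so
$H_1(\Sp^{m-1}\setminus\Sigma'',\Z)\cong\Z$ via the linking number. Let $\lambda(\Sigma',\Sigma'')\geq 0$ generate the image of
$H_1(\Sigma',\Z)$ in this group. These numbers are homeomorphism invariants of the pair $(\Sp^{m-1},\Sigma)$. They
vanish for components in different hemispheres. They also vanish for perturbations of two different
components of $Y$. Indeed, one of these bounds a compact region in a hyperplane $b={\rm const}$, and any
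loop in the other can be pushed off that hyperplane.

Finally, let $\Sigma'\subset Y^\mu$ and $\Sigma''\subset Y^\nu$ be perturbations of the same component of $Y_\omega$, in the same
hemisphere. The linking number of a loop in $\Sigma'$ with all of $Y^\nu$ is the winding number of
$w-\varepsilon_\nu g_\nu=\varepsilon_\mu g_\mu-\varepsilon_\nu g_\nu$ along that loop. Only $\Sigma''$ contributes to it, and the term with the
larger index dominates. Since $H_1(\Sigma')$ maps onto $H_1(\Gamma_\omega)$, we get
\[ \lambda(\Sigma',\Sigma'')\,=\,2\,l_{\max(\mu,\nu)}(\omega)-L. \]
The pairs with $\lambda\neq 0$ thus form disjoint complete graphs on five vertices. There are two of them for
each address, or four if $m=4$. The edge labels of each graph determine its quadruple.

The number of homeomorphism types is therefore at least the number of multisets. This is at least
\[ \binom{\lceil L/2\rceil}{4}^{\!J}\Big/\,J!\;\geq\;\Bigl(\frac{(L/8)^4}{2p^3k^2}\Bigr)^{J}\;\geq\;L^J, \]
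because $J\leq 2p^3k^2$ and $k^{3p-2}\geq 2^{13}p^3$. Given $n\geq C_0m$ with $C_0$ large, take $k=\lfloor n/(C_1p)\rfloor$ and
add an identity block to reach degree $n$. Then $pk\geq n/(2C_1)$ and $\log k\geq\frac12\log(n/m)$. Since
$p(q+1)\geq m^2/16$, we obtain
$J\log L=(pk)^2\,p(q+1)\log k\geq c_0\,m^2n^2\log(n/m)$.
\end{proof}

The upper bound follows the method of Goodman and Pollack \cite{GP}, applied to a discriminant.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:count}]
Homogenize $A$, and identify $S(A)$ with the subset of $\Sp^m$ where $\sum_{i=0}^mA_ix_i\succeq 0$. The complex
tuples $(A_0,\ldots,A_m)$ form a space $\C^N$ with $N=(m+1)\binom{n+1}{2}$. Regularity fails at $x\in\C\mathbb P^m$
exactly when there is a symmetric matrix $W\neq 0$ with
\[ A(x)\,W=0\qquad\text{and}\qquad{\rm tr}(A_iW)=0\quad\text{for } i=0,\ldots,m. \]
These equations are linear in $W$. Their maximal minors have degree at most $n(n+1)$ in $(A,x)$, and they
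define a closed subvariety $X\subset\C^N\times\C\mathbb P^m$. Its image $\Delta\subset\C^N$ is a variety defined over $\R$.
By Sard's theorem, $\Delta\neq\C^N$.

A general line meets $\Delta$ in $d$ points, where $d$ is the total degree of the hypersurface components of
$\Delta$. The part of $X$ over this line, in a general affine chart of $\C\mathbb P^m$, is a subvariety of $\C^{m+1}$ with
at least $d$ irreducible components. B\'ezout's inequality gives $d\leq(n^2+n)^{m+1}$.

Milnor \cite{Mi1} showed that a real variety in $\R^{N+1}$ defined in degree $\leq k$ has at most $k(2k-1)^{N}$
connected components. Apply this to $\{yP(A)=1\}$, where $P$ defines the hypersurface part of $\Delta$. The
remaining real points of $\Delta$ have codimension at least two and do not disconnect any open set. So
$\R^N\setminus\Delta$ has at most $(2d+2)^{N+1}$ components. By Lemma \ref{lem:isotopy}, whose proof works
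equally on $\Sp^m$, the diffeomorphism type is constant on each of them. Every simple pencil can be moved
off $\Delta$ without changing its type. Hence
$\log\mathcal T(m,n)\leq(N+1)\log(2d+2)=O(m^2n^2\log n)$.
\end{proof}

\end{document}
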